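\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal F}
\newcommand{\al}{\alpha}
\newcommand{\g}{\gamma}
\newcommand{\nL}[1]{\Vert #1\Vert_{L^p}}
\newcommand{\nmi}[1]{\Vert #1\Vert_\infty}
\newcommand{\nb}{\Vert\beta\Vert_2}

\begin{document}

\title{The Critical Contraction Factor of Block Asynchronous\\
Stochastic Approximation in Infinitely Many Variables,\\
with Applications to $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block Asynchronous Stochastic Approximation (BASA) finds the fixed point of an
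$\ell_\infty$-contraction from noisy measurements, by updating a few components
at a time. In finite dimension, noise of finite variance can be tolerated for
every contraction factor $\g<1$, whether the step sizes follow a global or a
local clock. We determine what happens when there are countably many components.
With a global clock and blocks of bounded size, the convergence theorem survives.
With a local clock it does not. For noise with $p\ge2$ moments, each map of
Bellman type has a \textbf{critical factor} $\g_p$, which we identify and which
does not depend on the step sizes. BASA converges almost surely under every
update process if $\g<\g_p$, and can diverge almost surely if $\g>\g_p$.
We then turn to $Q$-learning with countably many states and $m$ actions. When
the updates are chosen without looking at the rewards, convergence is guaranteed
\textit{if and only if} $\g^pm<1$. When $\g^pm>1$, divergence occurs even along
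one trajectory of a uniformly ergodic Markov chain with i.i.d.\ rewards, although
a global clock converges on the same data. When the updates may depend on the
rewards, even TD(0) with step sizes $1/n$ and rewards of bounded variance can
diverge, as soon as $\g>\sqrt6/\pi$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Stochastic Approximation (SA) goes back to Robbins and Monro \cite{RM}. Its best
known use in Reinforcement Learning is the convergence theorem for $Q$-learning
\cite{WD,Tsi,JJS}. If there are finitely many states and actions, the rewards
have finite variance, and each state-action pair is updated infinitely often with
suitable step sizes, then the iterations converge almost surely for every discount
factor $\g<1$. Karandikar and Vidyasagar \cite{KV} study a general scheme of this
kind, which they call Block Asynchronous SA, or BASA. They allow the set of
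updated components to be chosen in an arbitrary adapted manner, and they treat
global and local clocks side by side. They close by asking about the case where
the updates are driven by a Markov chain.

Many control problems, such as those involving queues or search trees, have
countably many states. The algorithm still makes sense for them, because only
finitely many entries have been touched at any given time. The Bellman map is
still a contraction. One would therefore expect the theorem to remain true, entry
by entry. We show that this is so for one of the two clocks and not for the other,
and we locate the point at which it fails.

The mechanism is as follows. A local clock gives every newly met component a first
step of full size. Among $n$ components whose errors have $p$ moments, the largest
first error can be of order $n^{1/p}$. If these components lie $k$ steps away and
the map can select the largest of them, then an error $\g^kn^{1/p}$ comes back.
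Our main theorem identifies the quantity that plays the role of $n^{1/p}$ for a
general map.

\subsection{Problem Formulation}

Let $I$ be a countable set and let $\ell_\infty$ be the space of bounded vectors
indexed by $I$. Absolute values, maxima, limits and inequalities of vectors are
taken componentwise. Let $\{\F_t\}$ be a filtration. We write $E_t$ and $CV_t$ for
the conditional mean and variance given $\F_t$, and $\nL{Z}=(E|Z|^p)^{1/p}$.
Throughout, $p\ge2$ and $0<\g<1$. Starting from a deterministic
$\theta_0\in\ell_\infty$, BASA is the recursion
\begin{equation}\label{eq:basa}
\theta_{t+1,i}=(1-\al_{t,i})\theta_{t,i}+\al_{t,i}(\eta_{t,i}+\xi_{t+1,i}),
\qquad i\in I .
\end{equation}
Here $\al_{t,i}\in[0,1]$ vanishes outside a finite set $S_t$. The objects
$S_t,\al_t,\eta_t$ are $\F_t$-measurable, and the error $\xi_{t+1}$ is
$\F_{t+1}$-measurable. In the basic case $\eta_t=g(\theta_t)$, and one seeks the
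fixed point $\theta^*$ of $g$. Since the sets $S_t$ are finite, uniform convergence
cannot be expected. By \textbf{convergence} we mean that, almost surely,
$\theta_{t,i}\to\theta^*_i$ for every $i$. By \textbf{divergence} we mean that,
for some $i$, $\limsup_t\theta_{t,i}=\infty$ almost surely.

\textbf{Update Processes and Clocks:}
The sequence $\{S_t\}$ is the \textbf{update process}. We always require that,
almost surely, each $i$ belongs to $S_t$ infinitely often. Fix a deterministic
sequence $\beta_1,\beta_2,\ldots$ in $(0,1]$ such that
\begin{equation}\label{eq:RM}
\sum_n\beta_n=\infty,\qquad \nb^2:=\sum_n\beta_n^2<\infty .
\end{equation}
For $i\in S_t$, a \textbf{global clock} sets $\al_{t,i}=\beta_{t+1}$. A
\textbf{local clock} sets $\al_{t,i}=\beta_{\nu_{t,i}}$, where
$\nu_{t,i}=\#\{s\le t:i\in S_s\}$. The local clock with $\beta_n=1/n$ computes
sample averages.

\textbf{The Map:}
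In infinite dimension, we need to record which components influence which.

\begin{definition}
A \textbf{gain} is a map $H:[0,\infty]^I\to[0,\infty]^I$ such that:
\begin{enumerate}
\item[(H1)] $H$ is monotone, subadditive and positively homogeneous, and
$H\mathbf 1\le\mathbf 1$.
\item[(H2)] If $u^n\uparrow u$, then $Hu^n\uparrow Hu$. If $u^n\downarrow u$ and
$(Hu^1)_i<\infty$, then $(Hu^n)_i\downarrow(Hu)_i$.
\end{enumerate}
\end{definition}

Each power $H^k$ satisfies (H1) and the first half of (H2), and is therefore
countably subadditive. The convergence theorems use the following contraction
hypothesis, which allows memory and unbounded delays.
\begin{enumerate}
\item[(F1)] There are $\theta^*\in\ell_\infty$, a gain $H$, and times
$\tau_t\le t$ with $\tau_t\to\infty$, such that
\[
|\eta_t-\theta^*|\le\g H\Bigl(\max_{\tau_t\le s\le t}|\theta_s-\theta^*|\Bigr).
\]
\end{enumerate}
The divergence theorem needs to know that $H$ is not an overestimate.
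\begin{enumerate}
\item[(F2)] $\eta_t=g(\theta_t)$, where $g:\ell_\infty\to\ell_\infty$ is a monotone
$\g$-contraction, and there is a constant $b_0\ge0$ such that $g(u)\ge\g Hu-b_0$
for all bounded $u\ge0$.
\end{enumerate}
For any gain, $g(\theta)=\g H(\theta^+)$ satisfies both hypotheses. The main
example is a Markov Decision Process (MDP) with a countable state space $X$, a set
$A$ of $m$ actions, a transition kernel $P$, and bounded mean rewards $r$. Take
$I=X\times A$ and
\begin{equation}\label{eq:bell}
g_i(\theta)=r_i+\g\sum_yP(y|i)\max_a\theta(y,a),\qquad
(Hu)_i=\sum_yP(y|i)\max_au(y,a).
\end{equation}
Then $H$ is a gain, and (F1) and (F2) hold.

\textbf{The Error:}
We use two hypotheses, each imposed for all $t$ and all $i\in S_t$. The first is a
componentwise form of the error model in \cite{KV}. Put
$\Lambda_t=1+\max_{s\le t}\nmi{\theta_s-\theta^*}$, which is finite.
\begin{enumerate}
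\item[(N1)] $|E_t\xi_{t+1,i}|\le\mu_t\Lambda_t$ and
$CV_t(\xi_{t+1,i})\le M_t^2\Lambda_t^2$, for constants $\mu_t,M_t$.
\item[(N2)] $E_t\xi_{t+1,i}=0$ and $E_t|\xi_{t+1,i}|^p\le M^p$, for a constant $M$.
\end{enumerate}
As in \cite{KV}, the errors within a block need not be independent.

\subsection{Contributions of the Paper}

\begin{enumerate}
\item With a global clock and blocks of bounded size, the usual step size
conditions give convergence for every $\g<1$ (Theorem \ref{thm:global}).
\item With a local clock, every gain has a critical factor $\g_p(H)$ that
separates guaranteed convergence from possible divergence
(Theorem \ref{thm:main}). It is the same for all sequences satisfying
\eqref{eq:RM}. For a deterministic MDP it equals $G^{-1/p}$, where $G$ is the
exponential growth rate of the reachable sets.
\item For $Q$-learning with a local clock and updates that ignore the rewards,
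convergence on all countable MDPs with $m$ actions holds if and only if $\g^pm<1$
(Theorem \ref{thm:blind}). Thus the rewards need more than
\[
\frac{\log m}{\log(1/\g)}
\]
moments. For two actions and $\g=0.99$ this number is about $69$, whereas two
moments suffice on every finite MDP.
\item The same threshold governs Markovian updating (Theorem \ref{thm:markov}).
No adversary is needed: the actions are uniformly random, the rewards are i.i.d.,
and every entry of the table is unbounded.
\item If the updates may depend on the rewards, then the \textit{value} of
$\sum\beta_n^2$ matters, and not only its finiteness. For $p=2$, the worst-case
critical value of $\g^{-2}$ is $m\max\{1,\nb^2\}$ up to a factor of $25$
(Theorem \ref{thm:adapt}). If all moments are bounded, then every $\g<1$ is safe.
This extends to queues with unbounded costs and arrivals
(Corollary \ref{cor:queue}).
\end{enumerate}

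\subsection{Scope and Organization of the Paper}

Section \ref{sec:prelim} reviews earlier work and proves two lemmas. Section
\ref{sec:basa} treats the general recursion \eqref{eq:basa}. Section \ref{sec:Q}
treats $Q$-learning, where sampling the next state creates an additional error.
Section \ref{sec:conc} lists what remains open. We do not study rates of
convergence. Apart from standard facts of probability and convexity, the paper is
self-contained.

\section{Preliminaries}\label{sec:prelim}

\subsection{Historical Review}

Watkins and Dayan \cite{WD} proved the convergence of $Q$-learning for bounded
rewards. Tsitsiklis \cite{Tsi} and Jaakkola, Jordan and Singh \cite{JJS} derived
it from SA theory under a variance bound. Local clocks were studied systematically
by Borkar \cite{Bor}. The error model of \cite{KV} permits bias and growing
variance. Later work gives almost sure rates under Markovian noise
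\cite{QXLZ,LXZ}, allows the driving Markov chain to have an unbounded state space
\cite{HM}, and finds the trade-off between moments of the noise and decay of the
step sizes \cite{NNNM}. In these papers the unknown is finite-dimensional, and the
number of moments places no restriction on $\g$. The convergence theorem of
Szepesv\'ari and Littman \cite{SL} allows an arbitrary index set, but its hypotheses
and conclusion are uniform in the index, so it does not cover finite blocks in an
infinite set. We know of no earlier threshold of the kind proved here.

Antrobius and Zhang \cite{AZ} separate the two clocks in an average reward problem,
where the global clock is the one that diverges. Our separation is in the
discounted setting and goes the other way.

Several of our ingredients are known. That a maximum over noisy estimates biases
$Q$-learning upwards was observed in \cite{TS,vH}. Splitting off an averaged noise
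process, and rescaling the error by a running maximum, are ideas of \cite{Tsi} that
are also used in \cite{KV}; Theorem \ref{thm:global} adapts them. The constants in
Definition \ref{def:crit} are a form of the coverability coefficients used in the
theory of exploration \cite{XFBJK,AFK}. Lemma \ref{lem:dual} follows the separation
argument behind Pietsch's domination theorem \cite{Pie}.

\subsection{Intermittent Updating: A Maximal Inequality}

Define the \textbf{averaged error} by
\begin{equation}\label{eq:W}
W_{0,i}=0,\qquad W_{t+1,i}=(1-\al_{t,i})W_{t,i}+\al_{t,i}\xi_{t+1,i}.
\end{equation}
For $s<t$, we can write
\begin{equation}\label{eq:restart}
W_{t,i}=W_{s,i}\prod_{r=s}^{t-1}(1-\al_{r,i})+W^{(s)}_{t,i},\qquad
W^{(s)}_{t,i}=\sum_{r=s}^{t-1}\al_{r,i}\xi_{r+1,i}\prod_{l=r+1}^{t-1}(1-\al_{l,i}).
\end{equation}
If $0\le c_s\le\cdots\le c_{t-1}$, then summation by parts gives
\begin{equation}\label{eq:abel}
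\Bigl|\sum_{r=s}^{t-1}c_rx_r\Bigr|\le
c_{t-1}\max_{s\le r<t}\Bigl|\sum_{l=r}^{t-1}x_l\Bigr| .
\end{equation}

\begin{lemma}\label{lem:max}
Suppose a local clock is used. Fix $i$, and let $T_n$ be the time of its $n$-th
update. Suppose that $E_t\xi_{t+1,i}=0$ whenever $i\in S_t$, and that
$\nL{\xi_{T_n+1,i}}\le M$ for all $n$. Then $W_{t,i}\to0$ almost surely, and
\[
\nL{\sup_t|W_{t,i}|}\le c_p\nb M,
\]
where $c_p$ depends only on $p$, and $c_2=4$.
\end{lemma}

\begin{proof}
The $T_n$ are stopping times, so $d_n=\beta_n\xi_{T_n+1,i}$ is a martingale
difference sequence. The inequalities of Doob and Burkholder \cite{Bur}, followed
by that of Minkowski, give
\[
\nL{\sup_n|d_1+\cdots+d_n|}\le c_p'\Bigl(\sum_n\nL{d_n}^2\Bigr)^{1/2},
\qquad c_2'=2 .
\]
In particular $\sum d_n$ converges almost surely. Apply \eqref{eq:abel} to
$W^{(s)}_{t,i}$, with the products in \eqref{eq:restart} as weights. The case $s=0$
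gives the bound, with $c_p=2c_p'$. The general case shows that
$\sup_{t>s}|W^{(s)}_{t,i}|\to0$ as $s\to\infty$. For fixed $s$, the first term in
\eqref{eq:restart} tends to zero by \eqref{eq:RM}. Hence $W_{t,i}\to0$.
\end{proof}

\subsection{From Boundedness to Convergence}

With a local clock, $\sup_t\nmi{\theta_t}$ is typically infinite. The next lemma
shows that a weaker bound is enough. For $0\le t\le\infty$, put
\[
U_t=\sup_{s\le t}|\theta_s-\theta^*|,\qquad
b_t=|\theta_0-\theta^*|+\sup_{s\le t}|W_s| .
\]

\begin{lemma}\label{lem:path}
Consider a sample path on which (F1) holds, possibly with $\theta^*$ unbounded, and
on which $\sum_t\al_{t,i}=\infty$ for all $i$.
\begin{enumerate}
\item For $0\le t\le\infty$, we have $U_t\le\sum_{k\ge0}\g^kH^kb_t$.
\item If $W_t\to0$, $HU_\infty$ is finite, and $\g^kH^kU_\infty\to0$, then
$\theta_t\to\theta^*$.
\item If $W_t\to0$ and $\sum_k\g^kH^kb_\infty$ is finite, then
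$\theta_t\to\theta^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $y_t=\theta_t-\theta^*-W_t$ satisfies
\begin{equation}\label{eq:y}
y_{t+1,i}=(1-\al_{t,i})y_{t,i}+\al_{t,i}(\eta_{t,i}-\theta_i^*).
\end{equation}
Hence $|y_{s+1}|\le\max\{|y_0|,\g HU_s\}$, so that $U_{s+1}\le b_t+\g HU_s$ for
$s<t$. Item 1 follows by induction from $U_0\le b_t$.

For Item 2, let $e^s=\sup_{t\ge s}|\theta_t-\theta^*|$, which decreases to
$e=\limsup_t|\theta_t-\theta^*|$. For fixed $s$ and all large $t$, we have
$|\eta_t-\theta^*|\le\g He^s$. Thus \eqref{eq:y} and $W_t\to0$ give $e\le\g He^s$.
By (H2), $e\le\g He$. Iterating gives $e\le\g^kH^kU_\infty\to0$.

Item 3 follows, because Item 1 implies that
$\g^kH^kU_\infty\le\sum_{l\ge k}\g^lH^lb_\infty$.
\end{proof}

\section{Block Asynchronous SA in Infinitely Many Variables}\label{sec:basa}

\subsection{Convergence with a Global Clock}

\begin{theorem}\label{thm:global}
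Suppose (F1) and (N1) hold, and that almost surely
\begin{equation}\label{eq:sum}
\sum_t\al_{t,i}=\infty\ \text{ for all } i,\qquad
\sum_t\sum_i(\al_{t,i}\mu_t+\al_{t,i}^2M_t^2)<\infty .
\end{equation}
Then $\sup_t\nmi{\theta_t}<\infty$ almost surely, and BASA converges.
\end{theorem}

\begin{proof}
Let $N_{t,i}=\sum_{r<t}\al_{r,i}\xi_{r+1,i}/\Lambda_r$. By \eqref{eq:sum}, $N_t$ is
the sum of a series that converges absolutely in $\ell_1(I)$ and an
$\ell_2(I)$-valued local martingale with finite predictable quadratic variation.
So $N_t$ converges almost surely in $\ell_2(I)$, and
$\delta_s:=\sup_{r,t\ge s}\nmi{N_t-N_r}\to0$.

The weights $\Lambda_r\prod_{l=r+1}^{t-1}(1-\al_{l,i})$ are nondecreasing in $r$.
Therefore \eqref{eq:abel} gives $\nmi{W_t^{(s)}}\le\delta_s\Lambda_t$. Each
component of $\theta_t-\theta^*-W_t^{(s)}$ is a convex combination of the same
components of $\theta_s-\theta^*$ and of $\eta_r-\theta^*$, $s\le r<t$. Hence
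\[
\Lambda_t\le1+\Lambda_s+(\g+\delta_s)\Lambda_t,\qquad t>s .
\]
Choosing $s$ with $\g+\delta_s<1$ shows that $\Lambda_t$ is bounded. Then
\eqref{eq:restart} gives $\limsup_t|W_{t,i}|\le\delta_s\sup_t\Lambda_t$ for every
$s$, so $W_t\to0$. Since $U_\infty$ is bounded, Item 2 of Lemma \ref{lem:path}
applies.
\end{proof}

Suppose $\mu_t=0$ and $M_t$ is bounded. Then the second condition in \eqref{eq:sum}
holds for a global clock with blocks of bounded size. It fails for a local clock
when $I$ is infinite and $M_t$ is a positive constant, since each component
contributes the same amount. There is a simple repair. Number the components
$k_i=1,2,\ldots$ in the order in which they are first updated, and use
\begin{equation}\label{eq:repair}
\al_{t,i}=\frac1{\nu_{t,i}+k_i^2},\qquad i\in S_t .
\end{equation}
Then $\sum_t\sum_i\al_{t,i}^2\le\sum_kk^{-2}$, so \eqref{eq:sum} holds for every
update process.

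\subsection{The Critical Factor for a Local Clock}

\begin{definition}\label{def:crit}
Let $C_k(i)\in[0,\infty]$ be the infimum of all $C$ for which there is a
probability vector $\pi$ on $I$ such that
\begin{equation}\label{eq:cover}
(H^ku)_i\le C\Bigl(\sum_j\pi_ju_j^p\Bigr)^{1/p}\qquad
\text{for all } u\in[0,\infty)^I .
\end{equation}
The \textbf{critical factor} of $H$ is
\[
\g_p(H)=\sup\Bigl\{\rho\in(0,1):\sum_k\rho^kC_k(i)<\infty\text{ for all }i\Bigr\},
\qquad \sup\emptyset:=0 .
\]
\end{definition}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Suppose a local clock is used, with any sequence $\beta$ satisfying \eqref{eq:RM}.
\begin{enumerate}
\item If (F1) holds and $\g<\g_p(H)$, then BASA converges for every update process
and every error satisfying (N2).
\item If (F2) holds and $\g>\g_p(H)$, then for every $\theta_0$ and every $M>0$
there are an update process and an error satisfying (N2) for which BASA diverges.
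\end{enumerate}
\end{theorem}

The proof of Item 2 rests on a dual description of $C_k(i)$. It supplies an error
vector whose effect at $i$ is large surely, and not just on average.

\begin{lemma}\label{lem:dual}
Suppose $0<C<C_k(i)$. Then there is a random vector $u\ge0$, taking finitely many
values, each of finite support, such that $Eu_j^p\le1$ for all $j$, and
$(H^ku)_i=C$ surely.
\end{lemma}

\begin{proof}
For a nonempty finite set $F\subset I$, let $K_F\subset\mathbb R^F$ be the convex
hull of the vectors $(u_j^p)_{j\in F}$, where $u\ge0$ is supported in $F$ and
$(H^ku)_i=C$. If some $K_F$ meets the open convex set
$O_F=\{v:v_j<1\text{ for all }j\in F\}$, then the corresponding convex combination
is the law that we want.

Otherwise, for each $F$, separate $K_F$ from $O_F$ by a nonzero linear functional
$\pi^F$. As $\pi^F$ is bounded above on $O_F$, it is nonnegative, and we scale it to
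a probability vector. Then $\sum_j\pi^F_jv_j\ge1$ on $K_F$. (If $K_F$ is empty, any
probability vector will do.) By homogeneity, \eqref{eq:cover} holds with $\pi^F$ for
all $u$ supported in $F$. Let $F\uparrow I$ along a sequence for which $\pi^F$
converges componentwise. The limit $\pi$ has mass at most one. It satisfies
\eqref{eq:cover} for finitely supported $u$, and hence for all $u$ by (H2). Adding
mass to $\pi$ preserves the inequality. Thus $C_k(i)\le C$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Item 1.} By Lemma \ref{lem:max}, $W_t\to0$ and
$D:=\sup_j\nL{b_{\infty,j}}<\infty$. Taking $p$-th moments in \eqref{eq:cover} gives
$\nL{(H^kb_\infty)_i}\le DC_k(i)$. So $\sum_k\g^kH^kb_\infty$ is finite almost
surely, and Item 3 of Lemma \ref{lem:path} applies. We note for later use that
this argument needs only the hypotheses of Lemma \ref{lem:max}, with $M$
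independent of $i$.

\textit{Item 2.} Since $\g>\g_p(H)$, there is an $i$ with
$\sup_k\g^kC_k(i)=\infty$. We build the process in stages $n=1,2,\ldots$. At the
start of stage $n$ there are a deterministic nonempty finite set $F$, containing
every component updated so far, and a deterministic bound $\nmi\theta\le B$.
Enlarge $B$ so that
\begin{equation}\label{eq:B}
(1-\g)B\ge\nmi{g(0)}+b_0+1 .
\end{equation}
Then error-free updates preserve the bound $\nmi\theta\le B'$ for any $B'\ge B$.

Put $\lambda=(2|F|)^{1/p}$. Choose $k$ and $C<C_k(i)$ such that
$\beta_1M\g^k(C-\lambda)\ge B+n+1$. Let $u$ be given by Lemma \ref{lem:dual}, and
put $v=\beta_1Mu\mathbf 1_{I\setminus F}$. By Markov's inequality,
$\max_{j\in F}u_j\le\lambda$ with probability at least $1/2$. On this event (H1)
gives $(H^kv)_i\ge\beta_1M(C-\lambda)$.

Next choose a deterministic finite set $F'$ that contains $F$, the first $n$
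elements of $I$, and the supports of all values of $u$. Define
\[
v^0=v,\qquad v^r=\g\mathbf 1_{F'}Hv^{r-1},\quad 1\le r\le k .
\]
By (H2), $v^k\uparrow\g^kH^kv$ as $F'\uparrow I$. Since $u$ takes finitely many
values, we can take $F'$ so large that
\begin{equation}\label{eq:vk}
v_i^k\ge B+n\quad\text{whenever}\quad\max_{j\in F}u_j\le\lambda .
\end{equation}
The stage has three steps.

\textit{Step 1.} Update the block $F'\setminus F$ once, with error $\varsigma Mu$.
Here $\varsigma$ is a fair random sign, and $\varsigma$, $u$ and the past are
independent. This error satisfies (N2). Every component of the block is updated for
the first time, and so has step size $\beta_1$. If $\varsigma=1$, then afterwards
$\theta\ge v^0-B$.

\textit{Step 2.} If $\varsigma=1$, do the following for $r=1,\ldots,k$. Take each
$j\in F'$ in turn, and update it alone, without error, for as long as
$\theta_j<v_j^r-B$. To see the effect, suppose that $\theta\ge v^{r-1}-B$. By (F2)
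and \eqref{eq:B},
\begin{equation}\label{eq:push}
g(\theta)\ge g(v^{r-1})-\g B\ge v^r-B+1 .
\end{equation}
So each of these updates increases $\theta_j$ by at least its step size. The
inequality $\theta\ge v^{r-1}-B$ therefore persists, and round $r$ ends in finite
time by \eqref{eq:RM}. At its end $\theta\ge v^r-B$; outside $F'$ this holds because
$v^r=0$ and $\theta=\theta_0$ there. After round $k$ we have $\theta_i\ge v_i^k-B$.

\textit{Step 3.} Update each $j\in F'$ once, without error.

Throughout the stage, $\nmi\theta$ is at most $B$ plus the largest possible value
of $\nmi v$. So the next stage can begin, with $F'$ in place of $F$. Step 3 ensures
that every component is updated infinitely often. By \eqref{eq:vk}, $\theta_i$
reaches $n$ during stage $n$ on an event of probability at least $1/4$. These
events are independent, and the Borel--Cantelli lemma completes the proof.
\end{proof}

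\subsection{Computing the Critical Factor}

\begin{example}\label{ex:graph}
Let $I$ be a directed graph in which every vertex has a finite, positive number of
successors, and let $(Hu)_i$ be the maximum of $u$ over the successors of $i$. This
covers every deterministic MDP. Let $n_k(i)$ be the number of endpoints of $k$-step
paths from $i$. Then $C_k(i)=n_k(i)^{1/p}$. For the upper bound, take $\pi$ uniform
on the endpoints. For the lower bound, let $u$ be the indicator of an endpoint of
least $\pi$-mass. Hence
\[
\g_p(H)=G^{-1/p},\qquad G:=\sup_i\limsup_kn_k(i)^{1/k}.
\]
Thus $\g_p(H)=1$ on a lattice with bounded jumps, and $\g_p(H)=m^{-1/p}$ on the
$m$-ary tree.
\end{example}

\begin{example}\label{ex:mdp}
For the gain \eqref{eq:bell}, define the stochastic matrix
$\bar P(i,(y,a))=P(y|i)/m$. Jensen's inequality gives $(Hu)^p\le m\bar Pu^p$, so
\begin{equation}\label{eq:mk}
(H^ku)^p\le m^k\bar P^ku^p,\qquad C_k(i)\le m^{k/p},\qquad \g_p(H)\ge m^{-1/p}.
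\end{equation}
More precisely, by dynamic programming and H\"older duality,
\[
C_k(i)=\inf_\pi\sup_d\Vert d/\pi\Vert_{L^{p/(p-1)}(\pi)},
\]
where $d$ runs over the laws of the state-action pair $k$ steps after $i$, under
all policies. So $C_k(i)$ measures how well a single distribution can cover
everything that can be reached in $k$ steps.
\end{example}

\section{Applications to $Q$-Learning}\label{sec:Q}

Consider the MDP in \eqref{eq:bell}, and let $Q^*$ be the fixed point of $g$. For
each $i\in S_t$ the learner receives a reward $R_{t+1,i}$ and a next state
$Y_{t+1,i}$. Given $\F_t$, the reward has mean $r_i$ and the next state has law
$P(\cdot|i)$. With $V_t(y)=\max_aQ_t(y,a)$, the update is
\begin{equation}\label{eq:Q}
Q_{t+1,i}=(1-\al_{t,i})Q_{t,i}+\al_{t,i}[R_{t+1,i}+\g V_t(Y_{t+1,i})].
\end{equation}
We call the bracket the \textbf{target}. When $m=1$ this is tabular TD(0). Unless
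stated otherwise, we assume:
\begin{enumerate}
\item[(R1)] $E_t|R_{t+1,i}|^p\le M^p$ for all $t$ and $i\in S_t$.
\end{enumerate}
Equation \eqref{eq:Q} has the form \eqref{eq:basa}, with $\eta_t=g(Q_t)$ and
\[
\xi_{t+1,i}=R_{t+1,i}-r_i+\g\Bigl[V_t(Y_{t+1,i})-\sum_yP(y|i)V_t(y)\Bigr].
\]
This error satisfies (N1) with $\mu_t=0$ and $M_t$ constant, so Theorem
\ref{thm:global} applies to it. It need not satisfy (N2), because large entries of
the table make the error large.

\subsection{Reward-Blind Updating: The Exact Threshold}

Let $\mathcal E$ be the $\sigma$-algebra generated by all the update sets and all
the sampled next states. We call the sampling \textbf{reward-blind} if
\begin{enumerate}
\item[(R2)] $E(|R_{t+1,i}|^p\mid\mathcal E)\le M^p$ for all $t$ and $i\in S_t$.
\end{enumerate}
This holds if the pairs are chosen without reference to the rewards, and each
reward is drawn afresh from a law that depends only on $(i,Y_{t+1,i})$ and has
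$p$-th moment at most $M^p$. Deterministic sweeps and trajectories of a fixed
behavior policy are examples.

\begin{theorem}\label{thm:blind}
Suppose a local clock is used, with any sequence $\beta$ satisfying \eqref{eq:RM}.
\begin{enumerate}
\item If $\g^pm<1$, then $Q$-learning converges on every countable MDP with $m$
actions, whenever (R1) and (R2) hold.
\item If $\g^pm\ge1$, then there are a deterministic MDP with $m$ actions and
independent rewards, and a deterministic update process, such that (R1) and (R2)
hold and $Q$-learning diverges.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Item 1.} Write $[Z]=E(|Z|^p\mid\mathcal E)^{1/p}$. Put
$\bar\g=\g m^{1/p}<1$ and $B=\max\{\nmi{Q_0},M/(1-\bar\g)\}$. If $[Q_{t,j}]\le B$
for all $j$, then $[V_t(y)]\le m^{1/p}B$ for all $y$. The step sizes and next
states are $\mathcal E$-measurable, so
\[
[Q_{t+1,i}]\le(1-\al_{t,i})B+\al_{t,i}(M+\bar\g B)\le B .
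\]
Hence $[Q_{t,i}]\le B$ for all $t$ and $i$, and
$[\xi_{t+1,i}]\le2(M+\bar\g B)\le2B$ for $i\in S_t$. The update times $T_n$ of $i$
are also $\mathcal E$-measurable. Therefore $\nL{\xi_{T_n+1,i}}\le2B$, which is the
hypothesis of Lemma \ref{lem:max}. By \eqref{eq:mk}, $\g<\g_p(H)$, so the proof of
Item 1 of Theorem \ref{thm:main} applies.

\textit{Item 2.} Let $X$ be the set of finite words over $A$, and let action $a$
lead from $x$ to $xa$. The \textbf{depth} of $(x,a)$ is the length of $x$. At depth
$k$, let the reward be $z_k^{-1/p}$ with probability $z_k=m^{-k}/(k+1)$, and zero
otherwise. Its $p$-th moment is one. Take $Q_0=0$, so that $Q_t\ge0$ for all $t$.

At stage $k=0,1,\ldots$, first update every pair of depth $k$ once. These are first
updates. Then, for the depths $k-1,\ldots,0$ in turn, update every pair of that
depth until the product of its new factors $1-\al$ is at most $1/(k+1)$.

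Fix a pair $i$ of depth zero. It has $m^k$ descendants of depth $k$. One of them
receives a nonzero first reward with probability at least $1-e^{-1/(k+1)}$. In that
case, at the end of stage $k$,
\[
Q_{t,i}\ge\Bigl(\frac{\g k}{k+1}\Bigr)^k\beta_1z_k^{-1/p}
\ge\frac{\beta_1}{e}(k+1)^{1/p}.
\]
These events are independent and their probabilities have an infinite sum. So
infinitely many of them occur, almost surely.
\end{proof}

\subsection{Markovian Updating}

In the last proof, a large error was held in place while it was carried to the
root. Along a trajectory this cannot be arranged, because the error is being
averaged away while it travels. We now show that this does not change the
threshold.

Let $X$ again be the set of words over $A$, and fix $\epsilon\in(0,1)$. Action $a$
leads from $x$ to $xa$ with probability $1-\epsilon$, and to the empty word
otherwise. The learner starts at the empty word, picks its actions independently and
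uniformly, and updates the current pair. The resulting chain of pairs is
irreducible and uniformly ergodic. The rewards are i.i.d., independent of the chain,
with $\Pr\{R>x\}=x^{-q}$ for $x\ge1$, where $q>2$. Thus $Q^*$ is the constant
$E(R)/(1-\g)$. Take $Q_0=0$.

\begin{theorem}\label{thm:markov}
Suppose $n^\phi\beta_n\to c\in(0,\infty)$, where $1/2<\phi\le1$.
\begin{enumerate}
\item With a global clock, $Q$-learning converges for every $\g<1$.
\item With a local clock, if $\g(1-\epsilon)m^{1/q}>1$, then there is an $s>0$ such
that, almost surely, $\limsup_tt^{-s/2}Q_{t,i}=\infty$ for every pair $i$.
\end{enumerate}
\end{theorem}

Whenever $\g^pm>1$, the hypothesis of Item 2 holds for some $q>p$ and some
$\epsilon$, and then (R1) and (R2) hold as well. A concrete case is $m=2$,
$\g=0.9$, $\epsilon=0.1$, $q=3$.

The proof follows a single reward as it moves towards the root. We measure it by a
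weighted sum over time, and show that this sum loses almost nothing at each level.
Define a \textbf{link} to be two independent i.i.d.\ sequences: coins
$\chi_n\in\{0,1\}$ with mean $1-\epsilon$, and trials with success probability
$1/m$. Let $N(n)$ be the number of successes among the first $\chi_1+\cdots+\chi_n$
trials. Given independent links $(\chi^h,N_h)$, $h\ge1$, set $A_h(0)=0$ for all
$h\ge0$, and for $n\ge1$ set
\begin{equation}\label{eq:A}
\begin{split}
A_0(n)&=\beta_1\prod_{l=2}^n(1-\beta_l),\\
A_h(n)&=(1-\beta_n)A_h(n-1)+\beta_n\chi_n^hA_{h-1}(N_h(n-1)).
\end{split}
\end{equation}

\begin{lemma}\label{lem:pulse}
For every $\lambda\in(0,1-\epsilon)$ there is an $s>0$ such that
$Z_h:=\sum_{n\ge1}n^{-1-s}A_h(n)$ satisfies $\inf_h\lambda^{-h}Z_h>0$ almost surely.
\end{lemma}

\begin{proof}
Put $z=(1-\epsilon)/m$. Let $\kappa=1$ if $\phi<1$, and $\kappa=c/(c+s)$ if
$\phi=1$. Choose $s>0$ and $\delta>0$ so small that
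\begin{equation}\label{eq:lam}
(1-\delta)^3\kappa m\Bigl(\frac z{1+\delta}\Bigr)^{1+s}\ge\lambda .
\end{equation}
By induction, $0\le A_h\le1$, and $A_h(n)=0$ for $n\le h$. Fix $h\ge1$, and drop the
index on its link. Solving \eqref{eq:A} gives
\[
Z_h=\sum_n\psi(n)\chi_nA_{h-1}(N(n-1)),\qquad
\psi(n):=\beta_n\sum_{r\ge n}r^{-1-s}\prod_{l=n+1}^r(1-\beta_l).
\]
Writing $r=n+\lfloor y/\beta_n\rfloor$, we have
\[
n^{1+s}\psi(n)=\int_0^\infty(n/r)^{1+s}\prod_{l=n+1}^r(1-\beta_l)\,dy .
\]
As $n\to\infty$, the integrand tends to $e^{-y}$ if $\phi<1$, and to
$(1+y/c)^{-1-s-c}$ if $\phi=1$. By Fatou's lemma,
$\psi(n)\ge(1-\delta)\kappa n^{-1-s}$ for all large $n$.

Let $\sigma_l=\min\{n:N(n)=l\}$, so that $N(n-1)=l$ exactly when
$\sigma_l<n\le\sigma_{l+1}$. Let $G_l$ be the sum of $\chi_n$ over these $n$. The
increments of $\sigma_l$ are i.i.d.\ geometric with mean $1/z$. The $G_l$ are the
gaps between successful trials, so they are i.i.d.\ geometric with mean $m$. Since
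$G_l\ge1$, induction shows that $Z_h>0$ almost surely.

Let $J_r=\{l:r^2\le l<(r+1)^2\}$, and let $\Omega_h$ be the event that
\[
\sigma_{l+1}\le\frac{(1+\delta)l}z\ \text{ for all }l\ge h,\qquad
\sum_{l\in J_r}G_l\ge(1-\delta)m|J_r|\ \text{ for all }r\ge\sqrt h .
\]
By Chernoff's bound, $\Omega_h$ fails with probability $O(e^{-c'\sqrt h})$ for some
$c'>0$. So almost surely $\Omega_h$ occurs for all large $h$.

Put $f(l)=l^{-1-s}A_{h-1}(l)$, which vanishes for $l<h$. For large $h$, on
$\Omega_h$,
\begin{equation}\label{eq:Zh}
Z_h\ge(1-\delta)\kappa\Bigl(\frac z{1+\delta}\Bigr)^{1+s}\sum_lf(l)G_l .
\end{equation}
Now $A_{h-1}(l)\ge(1-\beta_l)A_{h-1}(l-1)$, and the sum of $\beta_l$ over
$J_r\cup J_{r+1}$ is $O(r^{1-2\phi})$, which tends to zero. Hence
$\min_{J_{r+1}}f\ge(1-\delta)\max_{J_r}f$ for all $r$ beyond a deterministic
bound. If $f$ is not identically zero on $J_r$, then $r+1>\sqrt h$. So for large
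$h$, on $\Omega_h$, we have for all $r\ge1$
\[
\sum_{l\in J_{r+1}}f(l)G_l\ge(1-\delta)^2m|J_{r+1}|\max_{J_r}f
\ge(1-\delta)^2m\sum_{l\in J_r}f(l).
\]
Sum over $r$, and use \eqref{eq:Zh} and \eqref{eq:lam}. This gives
$Z_h\ge\lambda Z_{h-1}$ for all large $h$, almost surely. Since every $Z_h$ is
positive, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
By positive recurrence, the time $T_n$ of the $n$-th update of a given pair is such
that $T_n/n$ has a finite positive limit. Hence $\sum_n\beta_{T_n+1}=\infty$, and
Item 1 follows from Theorem \ref{thm:global}.

For Item 2, generate the process from independent lists. Each state has a list of
uniform actions, used at its successive visits. Each pair has a list of rewards and
a list of coins $\chi_n$, used at its successive updates, where $\chi_n=0$ means a
return to the empty word. Let $\bar Q_j(n)$ be the value of pair $j$ after $n$
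updates.

Consider $j=(x,a)$ and a child $j'=(xa,a')$. The coins of $j$, and the occurrences
of $a'$ in the action list of $xa$, form a link. The state $xa$ can be entered only
through $j$. So at the $n$-th update of $j$, the pair $j'$ has been updated exactly
$N(n-1)$ times. All rewards and values are nonnegative, and therefore
\begin{equation}\label{eq:link}
\bar Q_j(n)\ge(1-\beta_n)\bar Q_j(n-1)+\beta_n\g\chi_n\bar Q_{j'}(N(n-1)).
\end{equation}

Choose $\lambda<1-\epsilon$ with $\g\lambda m^{1/q}>1$, and take $s$ from Lemma
\ref{lem:pulse}. Fix $i$ and $k$. Among the $m^k$ descendants of $i$ at distance
$k$, select the one whose first reward is largest, and call that reward $R^{(k)}$.
The selection depends only on the reward lists. So the $k$ links from the selected
pair up to $i$ are independent and have their original law. Comparing
\eqref{eq:link} with \eqref{eq:A} along these links gives
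$\bar Q_i(n)\ge\g^kR^{(k)}A_k(n)$.

The law of the resulting $Z_k$ is the one in Lemma \ref{lem:pulse}, so
$\Pr\{Z_k\ge\lambda^k/k\}\to1$. Also $\Pr\{R^{(k)}<m^{k/q}/k\}\le e^{-k^q}$. Thus,
with probability tending to one as $k\to\infty$,
\[
\sum_nn^{-1-s}\bar Q_i(n)\ge\frac{(\g\lambda m^{1/q})^k}{k^2}.
\]
The left side does not depend on $k$, so it is infinite almost surely. Hence
$n^{-s/2}\bar Q_i(n)$ is unbounded. Item 2 follows because $T_n/n$ is bounded.
\end{proof}

\subsection{Adaptive Updating}

We now drop (R2). This allows $\epsilon$-greedy exploration, prioritized updates,
and any other rule that looks at the table. The first result concerns a given MDP.

\begin{theorem}\label{thm:given}
Fix an MDP with bounded mean rewards, let $H$ be as in \eqref{eq:bell}, and suppose
a local clock is used.
\begin{enumerate}
\item If $\g>\g_p(H)$, then for every $\beta$ there are an update process and
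rewards satisfying (R1), for some $M$, such that $Q$-learning diverges.
\item If $L:=\sup_i\sum_k\g^kC_k(i)$ is finite and $2c_pm^{1/p}L\nb<1$, then
$Q$-learning converges for every update process.
\item Suppose each $P(\cdot|i)$ has finite support. Let $G$ be the growth rate, as
in Example \ref{ex:graph}, of the graph that joins $i$ to $(y,a)$ when $P(y|i)>0$.
If $\g^pG<1$, then $Q$-learning converges for every $\beta$ and every update
process.
\end{enumerate}
In particular, the critical discount factor of every deterministic MDP is
$G^{-1/p}$.
\end{theorem}

\begin{proof}
\textit{Item 1.} Repeat the construction in Theorem \ref{thm:main}. Use the rewards
$r_j+\varsigma u_j$ in Step 1, which corresponds to taking $M=1$ there, and the
rewards $r_j$ elsewhere. Updates with reward $r_j$ preserve $\nmi Q\le B'$ for
$B'\ge B$, whatever the next state is. So only Step 2 needs a new argument.

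With the other components frozen, $g_j$ is a monotone contraction of the single
variable $Q_j$. If $Q_j<v_j^r-B$ at the start, then \eqref{eq:push} and monotonicity
show that its fixed point is at least $v_j^r-B+1$. Repeated updates of $j$ converge
to this fixed point, by Theorem \ref{thm:global} with $I=\{j\}$. So $Q_j$ reaches
the level $v_j^r-B$ in finite time, and it is then above its starting value. This
is all that Step 2 requires.

\textit{Item 2.} Let $D_t=\sup_i\nL{U_{t,i}}$, with $U_t$ as in Lemma
\ref{lem:path}. For $s\le t$ and $i\in S_s$,
\[
(E_s|\xi_{s+1,i}|^p)^{1/p}\le
2M+2\Bigl(\sum_yP(y|i)\sum_a\bigl(U_t(y,a)+\nmi{Q^*}\bigr)^p\Bigr)^{1/p}.
\]
The right side has $L^p$ norm at most $2M+2m^{1/p}(D_t+\nmi{Q^*})$. Apply Lemma
\ref{lem:max} to the errors $\xi_{s+1,i}\mathbf 1_{\{s\le t\}}$, and then Item 1 of
Lemma \ref{lem:path} together with \eqref{eq:cover}. This gives
\[
D_{t+1}\le\text{const}+2c_pm^{1/p}L\nb D_t .
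\]
So $D_t$ is bounded. Lemma \ref{lem:max} now applies to the full error, uniformly
in $i$. As in Theorem \ref{thm:main}, Item 3 of Lemma \ref{lem:path} gives
convergence.

\textit{Item 3.} Let $\tilde H\ge H$ be the gain of the graph. Let $\tilde W$ be
defined by \eqref{eq:W} with the errors $R_{t+1,i}-r_i$. Put
$\tilde b=\nmi{Q_0}+M+\sup_t|\tilde W_t|$ and $\bar U_t=\sup_{s\le t}|Q_s|$. As in
Lemma \ref{lem:path}, $\bar U_{t+1}\le\tilde b+\g\tilde H\bar U_t$, and so
\[
\g^k\tilde H^k\bar U_\infty\le\sum_{l\ge k}\g^l\tilde H^l\tilde b .
\]
By Lemma \ref{lem:max} and Example \ref{ex:graph}, this series converges in $L^p$
at every component. In particular each $\bar U_{\infty,j}$ belongs to $L^p$. Since
$i$ has finitely many successors, its errors are bounded in $L^p$, and
$W_{t,i}\to0$. Item 2 of Lemma \ref{lem:path} now applies.
\end{proof}

Next we consider the worst case over all MDPs, for a given sequence $\beta$. In the
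convergence statement, we allow the rewards to grow with the state.

\begin{theorem}\label{thm:adapt}
Suppose a local clock is used, and put $K=(1+4\nb)^2$.
\begin{enumerate}
\item In place of (R1), suppose there are a function $w:X\to[1,\infty)$ and a
constant $\rho$ such that, for $i=(x,a)$,
\[
E_t|R_{t+1,i}|^p\le M^pw(x)^p,\qquad\sum_yP(y|i)w(y)^p\le\rho\,w(x)^p .
\]
If $\g^p\rho mK<1$, then $Q$-learning converges for every update process. Its limit
is the unique fixed point $Q^*$ of $g$ such that $Q^*/w$ is bounded. In particular,
under (R1) it is enough that $\g^pmK<1$.
\item If $\g^pm\sum_n\beta_n^p>1$, then there are an MDP with $m$ actions and
independent rewards satisfying (R1), and an update process, such that $Q$-learning
diverges.
\end{enumerate}
\end{theorem}

For $m=1$, $p=2$ and $\beta_n=1/n$, Item 2 says that TD(0) can diverge whenever
$\g>\sqrt6/\pi\approx0.78$. By Theorem \ref{thm:blind}, this never happens under
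reward-blind sampling.

\begin{proof}
\textit{Item 1.} Write $w_i=w(x)$. Since $Hw\le\rho^{1/p}w$, the map $g$ is a
contraction in the norm $\nmi{\cdot/w}$, which gives $Q^*$. Let
$\bar U_t=\sup_{s\le t}|Q_s|$ and $D_t=\sup_i\nL{\bar U_{t,i}}/w_i$. Fix $i$ and
$t$, suppose that $D_t$ is finite, and put
\[
\Gamma_t=\nmi{Q_0}+Mw_i+\g\Bigl(\sum_yP(y|i)\sum_a\bar U_t(y,a)^p\Bigr)^{1/p}.
\]
Then $\nL{\Gamma_t}\le w_i(\nmi{Q_0}+M+\g(\rho m)^{1/p}D_t)$. For $s\le t$ with
$i\in S_s$, let $Z_{s+1}$ be the absolute value of the target, raised to the power
$p/2$. Then $E_sZ_{s+1}^2\le\Gamma_t^p$. By convexity,
\[
|Q_{s+1,i}|^{p/2}\le(1-\al_{s,i})|Q_{s,i}|^{p/2}
+\al_{s,i}\bigl[\Gamma_t^{p/2}+Z_{s+1}-E_sZ_{s+1}\bigr].
\]
Hence $\bar U_{t+1,i}^{p/2}\le\Gamma_t^{p/2}+\sup_s|W'_s|$, where $W'$ is defined by
\eqref{eq:W} with the errors $(Z_{s+1}-E_sZ_{s+1})\mathbf 1_{\{s\le t\}}$. At the
$n$-th update, such an error has second moment at most $E\Gamma_t^p$. Lemma
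\ref{lem:max} with exponent $2$ gives
$\nL{\bar U_{t+1,i}}\le K^{1/p}\nL{\Gamma_t}$. Therefore
\[
D_{t+1}\le K^{1/p}(\nmi{Q_0}+M)+\g(\rho mK)^{1/p}D_t ,
\]
and $D_t$ is bounded.

It follows that the errors of $i$ have $L^p$ norm at most
$2\nL{\Gamma_\infty}<\infty$, so $W_{t,i}\to0$. It also follows that
$\nL{U_{\infty,i}}\le Dw_i$ for a constant $D$. By \eqref{eq:mk},
$\nL{(H^kU_\infty)_i}\le D(\rho m)^{k/p}w_i$. Thus $\sum_k\g^kH^kU_\infty$ is finite
almost surely, and Item 2 of Lemma \ref{lem:path} applies.

\textit{Item 2.} Choose $N$ and $\delta\in(0,1)$ such that, with
$m'=m(1-\delta)^{mN}$,
\[
\Theta:=m'\g^p\sum_{n\le N}\beta_n^p>1 .
\]
Take $Q_0=0$. We first construct, for any $\Lambda\ge1$, a finite layered MDP in
which the average value of the top layer can be driven above $\delta\Lambda/2$.

Each layer has $L$ states. In layer $0$, the reward is $z^{-1/p}$ with probability
$z$ and zero otherwise, and the next state is an absorbing state with zero reward.
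In layer $l\ge1$, the reward is zero, and every action leads to a uniformly chosen
state of layer $l-1$. Process the layers in increasing order. In layer $0$, update
one pair at each state, once. In a later layer, update each pair until it samples a
next state whose value exceeds $\Lambda$, or until it has been updated $N$ times.

Given the values in layer $l$, the values in layer $l+1$ are i.i.d. Their law is a
polynomial function $\Psi$ of the empirical law of layer $l$, and they lie in a
finite set that does not depend on $L$. By induction and the law of large numbers,
the empirical law of layer $l$ converges in probability, as $L\to\infty$, to the law
of a random variable $X_l$. Here $X_0$ equals $\beta_1z^{-1/p}$ with probability $z$
and is zero otherwise, and the law of $X_{l+1}$ is the image of that of $X_l$ under
$\Psi$.

Suppose that $\Pr\{X_l>\Lambda\}\le\delta$. A state of the next layer has $mN$
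potential samples. Consider the disjoint events that exactly one of them exceeds
$\Lambda$. If that one is the $n$-th sample of its pair, then it enters the value
with weight $\g\beta_n$, and the updates of that pair stop. Therefore
\begin{equation}\label{eq:tail}
\Pr\{X_{l+1}\ge x\}\ge m'\sum_{n\le N}\Pr\Bigl\{X_l\ge\frac x{\g\beta_n}\Bigr\},
\qquad x>\Lambda .
\end{equation}

Choose $h$ with $\Theta^h(h+1)^{-N}>(2\Lambda/\beta_1)^p$. As $(n_1,\ldots,n_h)$
runs over $\{1,\ldots,N\}^h$, the product $\prod_l\g\beta_{n_l}$ takes at most
$(h+1)^N$ values. So some value $\Pi$ is taken $n^*$ times, where
$(m')^hn^*\Pi^p\ge\Theta^h(h+1)^{-N}$. Now set $z=(\beta_1\Pi/(2\Lambda))^p$, so
that $\Pr\{X_0\ge2\Lambda/\Pi\}=z$. If $\Pr\{X_l>\Lambda\}\le\delta$ held for all
$l<h$, then iterating \eqref{eq:tail} would give
\[
\Pr\{X_h\ge2\Lambda\}\ge(m')^hn^*z>1 .
\]
Hence $EX_l>\delta\Lambda$ for some $l<h$. Make this the top layer. Take $L$ so
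large that its average value exceeds $\delta\Lambda/2$ with probability at least
$1/2$.

Finally, take one such MDP for each $n\ge1$, with $\delta\Lambda/2=n2^n$. Add a
state $o$ with zero reward, from which every action leads, with probability
$2^{-n}$, to a uniformly chosen state in the $n$-th top layer. Fix an action $a$.
At stage $n$, process the $n$-th MDP as above. If its top average exceeds $n2^n$,
then update $(o,a)$ until its value exceeds $\g n/2$. This takes finitely many
steps, because the targets are i.i.d.\ and bounded, with mean at least $\g n$. End
the stage by updating once every pair at $o$, at the absorbing state, and in the
first $n$ MDPs. The stages succeed independently, each with probability at least
$1/2$. So $\limsup_tQ_t(o,a)=\infty$ almost surely.
\end{proof}

\begin{corollary}\label{cor:queue}
In each of the following cases, $Q$-learning converges for every $\g<1$, every
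local clock, and every update process.
\begin{enumerate}
\item For every $p$, (R1) holds with some $M$.
\item The states are vectors of queue lengths, with total length $|x|$. The
one-step increase $(|Y|-|x|)^+$ has all moments bounded, uniformly in $(x,a)$. There
is a $d$ such that, for every $p$, $E_t|R_{t+1,(x,a)}|^p\le M_p^p(1+|x|)^{dp}$ with
some constant $M_p$.
\end{enumerate}
\end{corollary}

\begin{proof}
The constant $K$ does not depend on $p$, so we can fix $p$ with $\g^pmK<1$. In the
first case take $w=1$. In the second take $w(x)=(L+|x|)^d$, for which $\rho$ can be
made arbitrarily close to one by taking $L$ large.
\end{proof}

Our last example shows that heavy-tailed rewards are not the only cause of failure.
Discounting is often implemented by ending the episode at random. On an infinite
state space, this can destroy convergence even when the rewards are constant.

\begin{example}
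On the tree of words, let the target for $(x,a)$ be $1+\chi V_t(xa)$, where
$\chi\in\{0,1\}$ is a fresh coin with mean $\g$. The mean map is still
\eqref{eq:bell}, and $|\xi_{t+1,i}|\le\nmi{Q_t}$, so (N1) holds. Suppose that
$\g m>1$ and $Q_0=0$, and use a local clock with $\beta_1=1$.

At stage $n$, choose $k\ge1$ such that no pair of depth $k$ or more has been updated,
and let $l=\lceil n(2/\g)^k\rceil$. Update once all pairs of depth $k+l-1$, then all
those of depth $k+l-2$, and so on up to depth $k$. A given pair of depth $k$ now has
value $l$ with probability at least $\pi_0$. Here $\pi_0>0$ is the survival
probability of the branching process in which each individual has $m$ children with
probability $\g$, and none otherwise.

Next treat the depths $k-1,\ldots,0$ in turn. Update each pair so often that the
weighted average of its new coins exceeds $\g/2$ with probability at least
$1-1/(2k)$. By Lemma \ref{lem:max}, a deterministic number of updates suffices. A
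given pair of depth zero then has value at least $n$, on an event of probability at
least $\pi_0/2$ that depends only on the coins of this stage. So the iterations
diverge, under a deterministic update process.
\end{example}

\section{Conclusions and Problems for Future Research}\label{sec:conc}

We have shown that, with countably many components, the choice of clock decides
whether the convergence theorem for BASA remains true. A global clock with bounded
blocks, or the shifted clock \eqref{eq:repair}, needs only a variance bound. A local
clock has the critical factor $\g_p(H)$. For $Q$-learning with reward-blind sampling,
the worst-case critical factor is $m^{-1/p}$, and it is already attained under
Markovian updating.

Several questions are left open. Theorem \ref{thm:main} does not decide every case
with $\g=\g_p(H)$, and Theorem \ref{thm:markov} does not cover $\g^pm=1$. For a
given MDP with random transitions, Items 1 and 2 of Theorem \ref{thm:given} differ
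by a uniformity requirement and a restriction to small step sizes. Under adaptive
updating, we have placed the worst-case critical value of $\g^{-p}$ between
$m\max\{1,\sum_n\beta_n^p\}$ and $m(1+4\nb)^2$. These bounds meet as $\nb\to0$, but
we do not know the exact value for $\beta_n=1/n$. Finally, it would be useful to
find the rate of convergence below the critical factor, and to see how it degrades
as $\g$ approaches $\g_p(H)$.

\end{document}
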